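# Exponential Blow-up of Adaptive and Accelerated Gradient Descent with Estimated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The A2Grad method of Deng, Cheng and Lan combines Nesterov's momentum with diagonal scaling, and the deterministic part of its error bound is the optimal, dimension-free $O(L\|x_0-x^*\|^2/K^2)$. Its scaling is computed from the true gradient noise, which cannot be observed, so the implemented method estimates the noise from past gradients. We show that the guarantee does not survive this substitution. For every estimator in a broad class and every fixed adaptivity parameter, there is a noise-free smooth convex problem in dimension $d$ on which the error is $\Omega(\min\{d,e^{cK}\})/\mathrm{poly}(K)$. The starting point is at constant Euclidean distance from a minimizer, and all iterates stay in a fixed cube. For the three implemented variants we determine the noise-free worst-case errors up to powers of $\log d$: they are $d/K$, $d/K^{3/2}$ (in a parameter range containing the theoretically optimal value) and $d/\sqrt K$. Finally, a change of the stepsizes by a factor of at most $\sqrt2$ can remove the blow-up and restore the optimal noise-free bound.

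## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is convex, has an $L$-Lipschitz gradient and attains its minimum $f^*$ at a point $x^*$.

Nesterov's method [14] solves this problem at the optimal rate, and Lan [11] extended it to stochastic gradients. AdaGrad [6] instead learns one stepsize for each coordinate. Deng, Cheng and Lan [5] merged the two ideas in A2Grad. Their key step is to drive the diagonal scaling by the noise $\delta_k$, the difference between the stochastic and the exact gradient. Assuming $\|x_k-x^*\|_\infty\le D$, they prove
$$\mathbb E f(\bar x_{K+1})-f^*\le \frac{2L\|x_0-x^*\|^2}{(K+1)(K+2)}+\frac{2(\beta^{-1}+\beta D^2)}{K+2}\sum_{i=1}^d\mathbb E\|\delta_{0:K,i}\| \tag{1}$$
for polynomial moving averages, and a bound with the same first term for the exponential one. Computing $\delta_k$ requires the exact gradient. Section 5 of [5] therefore replaces it, as a heuristic, by the current stochastic gradient minus the running mean.

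Later coordinatewise accelerated methods use only observable quantities: gradient differences [9], the movement of the iterates [7], or the gradients themselves [10]. For an $L$-smooth function their deterministic terms are of order $dLD^2/K^2$, up to logarithms. This exceeds the first term of (1) by a factor $d$ when $\|x_0-x^*\|\le D$. Bonettini, Porta and Ruggiero [4] prove an $O(1/K^2)$ rate for variable metrics whose relative increases are summable. These are upper bounds, and they do not say whether an implementable A2Grad must pay for the dimension.

The closest negative results concern other mechanisms. Adam can fail because its scaling is not monotone [15], and AMSGrad can be slowed by unbounded noise [17]. Diagonal AdaGrad can diverge with large stepsizes under generalized smoothness [2], and it is slowed on composite problems whose smooth part has a nonzero gradient at the solution [3]. Attia and Koren [1] show that two runs of Nesterov's method can separate exponentially fast, although both converge. In our examples there is no noise, the scaling is monotone, and no stepsize exceeds Nesterov's, yet the objective value itself becomes exponentially large. We know of no earlier example of this kind, and of no earlier analysis of A2Grad as implemented.

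Our contributions are the following.

1. **The first term of (1) cannot be kept with an estimated noise of the usual kinds.** For the running mean, gradient differences and a large class of other estimators, the error can be exponential in $K$, or linear in $d$ (Theorem 1).
2. **Rates for the implemented methods.** We prove upper and lower bounds for A2Grad-uni, A2Grad-inc and A2Grad-exp that match up to powers of $\log d$. None of the three attains $1/K^2$, even for $d=2$ (Theorem 2).
3. **The cause is the additive form of the stepsize.** With quadratic weights and a suitable estimator, replacing $\gamma_k+\beta h_k$ by $(\gamma_k^2+\beta^2h_k^2)^{1/2}$ turns exponential blow-up into exactly the first term of (1) (Theorem 3).

Section 2 defines the algorithms. Section 3 presents the lower bound, Section 4 treats specific scaling schemes, and Section 5 concludes. All proofs are in the Appendix.

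**Notation.** As in [5], products, quotients and roots of vectors are taken elementwise, and $g_{0:k,i}=(g_{0,i},\dots,g_{k,i})$. The norm $\|\cdot\|$ is Euclidean and $z_+=\max\{z,0\}$. We put $a_k=k+1$ and $A_k=(k+1)(k+2)/2$.

## 2 A2Grad with estimated noise

Throughout, the oracle returns exact gradients. Such an oracle is unbiased and has zero variance. Let $\alpha_k=2/(k+2)$, $\gamma_k=2L/(k+1)$ and $\beta>0$. The iteration of [5] is
$$y_k=(1-\alpha_k)\bar x_k+\alpha_kx_k,\qquad x_{k+1}=x_k-\frac{g_k}{\gamma_k+\beta h_k},\qquad \bar x_{k+1}=(1-\alpha_k)\bar x_k+\alpha_kx_{k+1}, \tag{2}$$
where $g_k=\nabla f(y_k)$. The vector $h_k$ is formed from noise estimates $\hat\delta_k$ by one of two schemes.

- *Polynomial scheme*, $q\in[0,2]$: $\;h_k^2=a_k^{-q}\sum_{l\le k}a_l^q\hat\delta_l^2$. The cases $q=0$ and $q=2$ are A2Grad-uni and A2Grad-inc.
- *Exponential scheme*, $\rho\in(0,1)$: $\;h_k^2=a_k\max_{l\le k}\tilde v_l$, where $\tilde v_0=\hat\delta_0^2$ and $\tilde v_k=\rho\tilde v_{k-1}+(1-\rho)\hat\delta_k^2$. This is A2Grad-exp.

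We call an estimator *regular* if $\hat\delta_{k,i}$ is a continuous function of $g_{0:k,i}$, the same function for all $i$, and for some $\Gamma\ge1$,
$$\|\hat\delta_{0:k,i}\|\le\Gamma\|g_{0:k,i}\|\quad(k\ge0),\qquad |\hat\delta_{k,i}|\ge \Gamma^{-1}|g_{k,i}|-\Gamma\|g_{0:k-1,i}\|\quad(k\ge1). \tag{3}$$
The first condition bounds the estimates by the data. The second asks only that a gradient much larger than its entire past be noticed. Linearity is not required.

The estimator implemented in [5] is
$$\hat\delta_k=g_k-\tilde g_k,\qquad \tilde g_k=\frac1{k+1}\sum_{l\le k}g_l. \tag{4}$$
Welford's identity [16], $\sum_{l\le k}(g_l-\tilde g_k)^2=\sum_{l=1}^k\frac{l+1}{l}\hat\delta_l^2$, gives $\|\hat\delta_{0:k,i}\|\le\|g_{0:k,i}\|$. Hence (4) is regular with $\Gamma=2$. Other regular estimators are $g_k$ itself, $g_k-g_{k-1}$ with $g_{-1}=0$, and $g_k$ minus an exponential average of gradients, as in AdaBelief [18].

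An instance $(f,x_0,x^*)$ is *admissible* if $f$ is convex and $L$-smooth with minimizer $x^*$, and
$$\|x_0-x^*\|\le D,\qquad \|x_k-x^*\|_\infty\le D\quad(0\le k\le K+1).$$
Let $\mathcal E(K,d)$ be the supremum of $f(\bar x_{K+1})-f^*$ over admissible instances. With the true noise $\delta_k=0$, (1) gives an error of at most $2LD^2/K^2$ in every dimension. *How much of this guarantee remains when the noise has to be estimated?*

## 3 Exponential blow-up

Constants below may depend on $\beta$, $D$, $\Gamma$, the scheme, and the number $\kappa$ in Theorem 1. They do not depend on $K$, $d$ or $L$.

**Theorem 1.** *Fix $\beta,D>0$, $\kappa\in(0,1]$, a scheme and a regular estimator. There are $c>0$ and $K_0$ such that, for all $K\ge K_0$ and $d\ge2$, some admissible instance with a $\kappa L$-smooth, piecewise quadratic $f$ satisfies*
$$f(\bar x_{K+1})-f^*\ \ge\ cL\min\{d,e^{cK}\}\cdot\begin{cases}K^{-2}&\text{for a polynomial scheme,}\\ K^{-3}&\text{for the exponential scheme.}\end{cases}$$

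Since $\beta$ and $\kappa$ are arbitrary, neither a small constant $\beta$ nor a constant-factor overestimate of $L$ prevents the blow-up. The run stays in the cube $x^*+[-D,D]^d$, so projecting onto that cube does not prevent it either.

The form of the bound is also best possible for the polynomial schemes as a class. One always has $\mathcal E(K,d)\le Le^{CK}$. For $q=2$, $\hat\delta_k=g_k$ and $\beta D<1$, one also has $\mathcal E(K,d)\le CLd/K^2$. Both facts are checked at the end of the Appendix.

The construction has a mechanical interpretation. Over short time intervals, $y_k$ behaves as a position, $x_k-y_k$ as a velocity, and $(k+1)(\gamma_k+\beta h_k)$ as a vector of masses. Increasing the mass of a moving coordinate creates energy. A gradient spike of size $\varepsilon$ increases the mass by order $\varepsilon$ but dissipates only order $\varepsilon^2$.

We arrange blocks of coordinates like the balls of a Newton's cradle. Each block strikes the next and comes to an exact stop, and each collision contains a spike. The energy is therefore multiplied by a constant greater than one in every collision. The blocks grow in size, so no single coordinate becomes large.

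Chains that activate coordinates one after another go back to Nesterov's worst-case function [14], and Ma and Zhang [13] use a chain of saturated links against the heavy-ball method. Those chains slow a method down. The new feature here is that each link amplifies the motion.

## 4 Diagonal scaling in the implemented methods

### Uniform, incremental and exponential moving averages

For the running mean, the blow-up is followed by a slow recovery, because the masses keep growing after the large gradients have disappeared.

**Theorem 2.** *Use the estimator (4). There are $c,C>0$ such that the following bounds on $\mathcal E(K,d)/L$ hold for all $d\ge2$ and $K\ge C\log d$.*

| Method | Lower bound | Upper bound |
|---|---|---|
| A2Grad-uni | $c\,d/(K\log d)$ | $C\,d/K$ |
| A2Grad-inc | $c\,d/(K^{3/2}\log d)$ | $C\,d/K^{3/2}$, if $\beta D<\sqrt2$ |
| A2Grad-exp | $c\,d/(\sqrt K\log^{5/2}d)$ | $C\,d/\sqrt K$ |

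**Remark.** The range $\beta D<\sqrt2$ contains the value $\beta=1/D$ that minimizes (1). The other five bounds hold for every $\beta>0$. In each fixed dimension $d\ge2$, the rates are thus exactly $K^{-1}$, $K^{-3/2}$ and $K^{-1/2}$. In particular, the implemented A2Grad-exp has a worse noise-free rate than gradient descent.

### Moving the offset under the square root

The construction uses the fact that $\gamma_k+\beta h_k$ reacts at first order to a small $h_k$. The denominator $(\gamma_k^2+\beta^2h_k^2)^{1/2}$ is within a factor $\sqrt2$ of it, but reacts only at second order.

**Theorem 3.** *Let $q=2$, let $\hat\delta_k$ be $g_k$ or $g_k-g_{k-1}$, and replace the denominator in (2) by $(\gamma_k^2+\beta^2h_k^2)^{1/2}$. If $f$ is convex and $L/2$-smooth, $\|x_0-x^*\|\le D$ and $\beta D\le1/5$, then for all $K$ and $d$,*
$$f(\bar x_{K+1})-f^*\le\frac{2L\|x_0-x^*\|^2}{(K+1)(K+2)}.$$

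Denominators of this form appear in [7, 12], and the proof is a standard telescoping argument of the kind used there. The point is the comparison: under the same hypotheses, Theorem 1 with $\kappa=1/2$ gives an exponentially large error for the original denominator.

## 5 Conclusion

The dimension-free accelerated term in the analysis of A2Grad depends on the noise estimate vanishing when there is no noise. With any regular estimator the error can be exponentially large, and the implemented variants lose the $1/K^2$ rate already in two dimensions.

Our instances depend on the horizon and on the algorithm's parameters, and $\beta$ is fixed as $K$ grows. The lower bounds do not cover estimators that compare two independent samples at the same point. The upper bounds are for exact gradients. We leave open the logarithmic gaps in Theorem 2 and the rate of A2Grad-inc for $\beta D\ge\sqrt2$.

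## Appendix

Dividing $f$ by $2L$ and rescaling the estimator accordingly preserves the iterates and (3). We therefore assume $L=1/2$. Define the weighted gradients $w_k=a_kg_k$ and the *masses* $m_k=1+\beta a_kh_k$. In every scheme $m_k$ is nondecreasing in $k$. From (2),
$$x_{k+1}=x_k-\frac{w_k}{m_k},\qquad A_k\bar x_{k+1}=\sum_{l\le k}a_lx_{l+1},\qquad A_ky_k=\sum_{l<k}a_lx_{l+1}+a_kx_k, \tag{5}$$
and consequently
$$y_{k+1}-y_k=\frac2{k+3}\Big[x_{k+1}-y_k+\frac{k+1}{k+2}(x_{k+1}-x_k)\Big]. \tag{6}$$
We drop the coordinate index when discussing one coordinate, or a *block* of coordinates with identical histories.

### A single collision

Put $\lambda=\kappa/22$. We choose a small $\varepsilon>0$, set $N=\lceil\varepsilon^{-5}\rceil$, and then take the integer $T$ large. In this subsection, $c$, $C$ and the constants in $O(\cdot)$ are independent of $\varepsilon$ and $T$. A term $o(1)$ tends to zero as $T\to\infty$ for fixed $\varepsilon$, uniformly in everything else.

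Let $\omega=1$ for a polynomial scheme and $\omega=\sqrt T$ for the exponential scheme. Put $u_0=D/(3\omega)$. The definition of $h_k$ and (3) give, in each coordinate,
$$m_k-1\le C\omega T\|g_{0:k}\|\quad(k\le2T),\qquad m_k-1\ge c\,\omega T|\hat\delta_k|\quad(T\le k\le2T). \tag{7}$$

A block is *ready at time* $t\in[T,2T]$ if its coordinates satisfy
$$u:=x_t>0,\qquad u_0^2\le m_{t-1}u^2\le4u_0^2,\qquad 0\le y_t\le u_0/\sqrt T,\qquad T\|g_{0:t-1}\|\le\sqrt\varepsilon\,u_0.$$
By (7), a ready block has $m_{t-1}=1+O(\sqrt\varepsilon)$, and so $u\in[u_0/2,2u_0]$. If it has $n$ coordinates, its *energy* is $nm_{t-1}u^2$.

**Lemma 4.** *Let $T\le t$ and $t'=t+N\le2T$. Let $I$ be a block of size $n$ that is ready at time $t$. Put $n'=2n$ if $m_{t-1}u^2\ge2u_0^2$, and $n'=n$ otherwise. Let $I'$ be a disjoint block of size $n'$ whose iterates and gradients have so far been zero. Let $\mathbf e,\mathbf e'$ be the indicator vectors of $I,I'$ scaled to unit length, and put $b=\langle\mathbf e,y_t\rangle\ge0$.*

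*There are $\theta\in[1/2,2]$ and a convex $\lambda$-smooth function $W\ge0$, vanishing on $(-\infty,b]$, with the following property. If the two blocks receive the gradients of $W(\langle\mathbf e-\theta\mathbf e',\cdot\rangle)$ at steps $t,\dots,t'-1$, then:*

1. *On $I$, $x_k$ is nonincreasing for $t\le k\le t'$ and $x_{t'}=0$. On $I'$, $x_k$ is nondecreasing.*
2. *$\langle\mathbf e-\theta\mathbf e',y_{t'}\rangle\le b$.*
3. *$I'$ is ready at time $t'$. Its energy is at least $1+c\varepsilon$ times the energy of $I$ at time $t$, and its mass at step $t'-1$ is at least $1+c\varepsilon$.*

*Proof.* Fix $\theta\in[1/2,2]$ for now, and write $m_k,m'_k$ for the masses on $I,I'$. With $U=\sqrt n\,u$, define
$$\xi_k=\frac{\langle\mathbf e,x_k\rangle}U,\qquad \xi'_k=\frac{\langle\mathbf e',x_k\rangle}U,\qquad r_k=\xi_k-\theta\xi'_k,\qquad p_k=\frac t{2U}\big(\langle\mathbf e-\theta\mathbf e',y_k\rangle-b\big).$$
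Thus $\xi_t=r_t=1$ and $\xi'_t=p_t=0$. For a number $P>0$ chosen in Step 1, let
$$\psi(p)=\min\{\lambda p_+,\varepsilon^3\}+\min\{\lambda(p-P)_+,\varepsilon\},\qquad W'(z)=\frac Ut\,\psi\Big(\frac{t(z-b)}{2U}\Big),\qquad W(b)=0.$$
This $W$ is convex and $\lambda$-smooth. Put $\phi_k=(a_k/t)\psi(p_k)$ and $s_k=1/m_k+\theta^2/m'_k$. Then $w_k=u\phi_k$ on $I$ and $w_k=-\theta u\sqrt{n/n'}\,\phi_k$ on $I'$, so
$$\xi_{k+1}=\xi_k-\frac{\phi_k}{m_k},\qquad \xi'_{k+1}=\xi'_k+\frac{\theta\phi_k}{m'_k},\qquad r_{k+1}=r_k-s_k\phi_k. \tag{8}$$

We first analyze the run in which both masses are capped at 2, so that $s_k\in[1/2,5]$. Step 2 will show that the cap is never reached.

Over the $N$ steps, $r_k$ and $p_k$ are bounded independently of $T$, and $\langle\mathbf e-\theta\mathbf e',y_k\rangle/U=b/U+2p_k/t=o(1)$. Hence (6) gives
$$v_k:=p_{k+1}-p_k=r_k-2s_k\phi_k+o(1)=r_{k+1}-s_k\phi_k+o(1). \tag{9}$$
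We have $0\le\phi_k\le1.05\,\varepsilon$ always, and $\phi_k\le2\varepsilon^3$ when $p_k\le P$. In particular $r_k$ is nonincreasing, and
$$r_k-11\varepsilon\le v_k\le r_k+\varepsilon/2. \tag{10}$$

*Step 1: choice of $P$.* Let $\Lambda=12+1/\lambda$, and consider the run without the second term of $\psi$. We have $p_{t+1}\ge1/2$, and by (10) $p_k$ increases while $r_k\ge12\varepsilon$. During that time, from step $t+1$ on, $r_k$ drops by between $\varepsilon^3/2$ and $10\varepsilon^3$ per step. So there is a unique $\sigma\le t+3\varepsilon^{-3}$ with $r_\sigma<\Lambda\varepsilon\le r_{\sigma-1}$.

Choose $P\in[p_{\sigma-1},p_\sigma)$ so that $(P,\Lambda\varepsilon)$ lies on the polygonal line through the points $(p_k,r_k)$. These points depend continuously on $\theta$, and $r_k$ is strictly decreasing near the level $\Lambda\varepsilon$. Hence $P$ is continuous in $\theta$. The first $\lfloor\varepsilon^{-3}/20\rfloor$ steps have $v_k\ge1/3$, and all steps have $v_k\le2$, so $c\varepsilon^{-3}\le P\le6\varepsilon^{-3}$.

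Now restore the second term of $\psi$. This does not change $(p_k,r_k)$ for $k\le\sigma$. By (10), $v_\sigma\ge\varepsilon/\lambda$. Therefore
$$\sum_{t\le k<\sigma}\phi_k^2=O(\varepsilon^3),\qquad \psi(p_{\sigma+1})\ge\varepsilon. \tag{11}$$

*Step 2: the blocks separate.* Let $\tau$ be the first index with $r_\tau\le-\varepsilon$. Before $\tau$ we have $v_k\ge-12\varepsilon$. Thus, for $\lceil2(\Lambda+1)\varepsilon^{-2}\rceil$ steps after $\sigma$, or until $\tau$ if that comes first, $p_k\ge P-O(1/\varepsilon)\ge1$. In each of these steps $r_k$ drops by at least $\varepsilon^3/2$. It follows that $\tau\le\sigma+O(\varepsilon^{-2})$.

Since $r_\tau\ge-7\varepsilon$, (8) gives $\sum_{\sigma\le k<\tau}\phi_k=O(\varepsilon)$. An index with $p_k\ge P+\varepsilon/\lambda$ has $\phi_k\ge\varepsilon$, so there are only $O(1)$ such indices before $\tau$. Also $p_{\sigma-1}\le P$, and $v_k\le C\varepsilon$ for $k\ge\sigma-1$. Hence $p_\tau\le P+O(\varepsilon)$.

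From $\tau$ on, $v_k\le-\varepsilon/2$. Therefore only $O(1)$ indices $k\ge\tau$ have $p_k>P$, and $p_k\le0$ after a further $O(\varepsilon^{-4})$ steps. This proves assertion 2, and it shows that $\sum_{k:\,p_k>P}\phi_k=O(\varepsilon)$.

Let $\Phi=\sum_{k=t}^{t'-1}\phi_k$. As $r_k$ falls from 1 to below 0, we have $\Phi\ge1/5$. The steps with $r_k>-1$ contribute at most 5 to $\Phi$. Once $r_k\le-1$, we have $v_k\le-1/2$, so only $O(\varepsilon^{-3})$ further steps have $p_k>0$. Hence $\Phi=O(1)$, and
$$\sum_k\phi_k^2\le2\varepsilon^3\Phi+2\varepsilon\sum_{k:\,p_k>P}\phi_k=O(\varepsilon^2). \tag{12}$$
By (7), (11), (12) and the readiness of $I$, the uncapped masses satisfy
$$m_k=1+O(\sqrt\varepsilon),\qquad m'_k=1+O(\varepsilon)\quad(k<t'),\qquad m'_{\sigma-1}=1+O(\varepsilon^{3/2}). \tag{13}$$
So the cap has no effect.

*Step 3: $I'$ gains mass while it moves.* On $I'$, $|g_k|$ equals $\psi(p_k)$ times a fixed factor of order $u_0/T$. If $\psi(p_\sigma)\ge\varepsilon/(2\Gamma^2)$, apply the second condition in (3) at $k=\sigma$. Otherwise apply it at $k=\sigma+1$. In either case, (11) gives $|\hat\delta_k|\ge c\varepsilon u_0/T$. By (7) and (13),
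$$m'_{\sigma+1}-m'_{\sigma-1}\ge c\varepsilon. \tag{14}$$
Moreover, by (8),
$$\xi'_{\sigma+1}\ge\xi'_\sigma\ge\frac14\sum_{t\le k<\sigma}\phi_k\ge\frac{1-r_\sigma}{20}\ge\frac1{40}.$$

*Step 4: energy balance.* Let $E_k=m_{k-1}\xi_k^2+m'_{k-1}\xi_k'^2$. From (8),
$$E_{k+1}-E_k=(m_k-m_{k-1})\xi_k^2+(m'_k-m'_{k-1})\xi_k'^2-2\phi_kr_k+s_k\phi_k^2. \tag{15}$$
The convex function $p\mapsto\int_0^p\psi$ vanishes at $p_t$ and at $p_{t'}$. Therefore
$$\sum_{k=t}^{t'-1}\psi(p_k)v_k\le0\le\sum_{k=t}^{t'-1}\psi(p_{k+1})v_k.$$
Insert the first form of (9) on the left and the second on the right. Using (12) and $\psi(p_t)=\psi(p_{t'})=0$, we obtain $|\sum_k\phi_kr_k|=O(\varepsilon^2)$.

The last two terms of (15) thus sum to $O(\varepsilon^2)$. The first two are nonnegative. Their sum is at least $c\varepsilon$ by Step 3, and it is $O(\sqrt\varepsilon)$ by (13), since $\xi_k,\xi'_k=O(1)$. As $E_t=m_{t-1}\in[1,2]$, for small $\varepsilon$ we get
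$$1+c\varepsilon\le E_{t'}/E_t\le1+O(\sqrt\varepsilon). \tag{16}$$

*Step 5: choice of $\theta$.* By (8) and (13), $\xi_{t'}=1-\Phi+O(\sqrt\varepsilon)$ and $\xi'_{t'}=\theta\Phi+O(\sqrt\varepsilon)$. Then (16) gives $(1-\Phi)^2+\theta^2\Phi^2=1+O(\sqrt\varepsilon)$. Because $\Phi\ge1/5$, it follows that
$$\Phi=\frac2{1+\theta^2}+O(\sqrt\varepsilon).$$
So $\xi_{t'}<0$ at $\theta=1/2$ and $\xi_{t'}>0$ at $\theta=2$. The run is continuous in $\theta$, and we choose $\theta$ with $\xi_{t'}=0$. Together with (8), this proves assertion 1.

The energies of $I$ at $t$ and of $I'$ at $t'$ are now $U^2E_t$ and $U^2E_{t'}$. By (16) and the choice of $n'$, the energy per coordinate of $I'$ lies in $[u_0^2,4u_0^2]$. On $I'$ we also have $0\le y_{t'}=O(Nu_0/T)$ by (5), and $T\|g_{0:t'-1}\|=O(\varepsilon u_0)$ by (12). Thus $I'$ is ready, and (14) and (16) complete assertion 3. ∎

### Proof of Theorem 1

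From now on $\varepsilon$ is fixed, and constants may depend on it. Let $T$ be large and $K\ge4T$. We describe a run in three phases, and then verify that a single convex function generates it.

*Start.* Let $I_0$ consist of the first coordinate. Give it the gradient $-\eta$, where $\eta=5u_0/T^2$, at steps $k<T$. By (7) its mass is $1+o(1)$. Hence (5) gives
$$x_T-x_0=(1+o(1))\,\eta T^2/2,\qquad y_T-x_0=(1+o(1))\,\eta T^2/4.$$
Choose its starting value so that $y_T=0$. Then $x_0=-(5/4+o(1))u_0$ and $x_T=(5/4+o(1))u_0$. So $I_0$ is ready at time $T$, with energy below $2u_0^2$.

By (6), $y_k\le y_{T-1}\le-u_0/T\le-\eta/\lambda$ for $k<T$. The prescribed gradients are therefore those of the convex function $W_0$ defined by
$$W_0(0)=0,\qquad W_0'(z)=-\min\{\lambda(-z)_+,\eta\}.$$
All other coordinates start at zero.

*Chain.* Put $t_j=T+jN$. For $j=1,2,\dots$, apply Lemma 4 to $I_{j-1}$ at time $t_{j-1}$. This yields a block $I_j$ of size $n_j$, ready at time $t_j$, together with $\mathbf e_j$, $\theta_j$, $b_j$ and $W_j$. Let $J$ be the last index for which $t_J\le2T$ and $n_0+\dots+n_J\le d$. Since $n_1=1$, we have $J\ge1$.

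The energy of $I_j$ lies in $[n_ju_0^2,4n_ju_0^2]$, so $n_j\le4(1+c)^{j-J}n_J$. If the chain ends for lack of coordinates, then $d<\sum_{j\le J}n_j+2n_J\le Cn_J$. Otherwise $J=\lfloor T/N\rfloor$ and $n_J\ge(1+c)^J/4$. In both cases,
$$n_J\ge c\min\{d,e^{cT}\}. \tag{17}$$

*Drift.* Let $u$ be the value of $x_{t_J}$ on $I_J$. For a number $Q\ge T^2$, put
$$\mu=\frac u{4Q},\qquad \chi'(z)=\min\{\lambda(z-u/4)_+,\mu\},\qquad\chi(0)=0.$$
For large $T$ we have $\chi'=\mu$ on $[3u/8,\infty)$. From step $t_J$ on, let each coordinate of $I_J$ receive the gradient of $\chi$. Suppose that its masses satisfy
$$\sum_{k=t_J}^K\frac{a_k}{m_k}\le Q. \tag{18}$$
Then $x_k\in[3u/4,u]$ on $I_J$ for $t_J\le k\le K+1$. For $k\ge4T$, the iterates up to time $2T$ are nonnegative and have total weight at most $1/4$ in the averages (5). Hence, on $I_J$,
$$y_k\ge u/2,\qquad \bar x_{k+1}\ge u/2\qquad(4T\le k\le K). \tag{19}$$

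*The function.* Define
$$f(x)=W_0(\langle\mathbf e_0,x\rangle)+\sum_{j=1}^JW_j(\langle\mathbf e_{j-1}-\theta_j\mathbf e_j,x\rangle)+\sum_{i\in I_J}\chi(x_i).$$
It is convex, piecewise quadratic and nonnegative. Since $b_j\ge0$, we have $f(0)=0$, and we take $x^*=0$. The $\mathbf e_j$ are orthonormal, so $\sum_j\langle\mathbf e_{j-1}-\theta_j\mathbf e_j,z\rangle^2\le9\|z\|^2$. Thus $f$ is smooth with constant $11\lambda=\kappa L$.

In the run described above, a block receives zero gradient outside its phases. To see that this is the run of (2) on $f$, we check that each term of $f$ has zero gradient outside its own phase.

- For $k\le t_{j-1}$, the block $I_j$ is at zero. On $I_{j-1}$, $x_k$ is nondecreasing, and hence so is $y_k$ by (5) and (6). The argument of $W_j$ is therefore at most $b_j$. Likewise $y_k\le u_0/\sqrt T<u/4$ on $I_J$ for $k\le t_J$, so $\chi$ is inactive.
- On $I_j$, the gradient at step $t_j$ is zero and all later $x_k$ are nonnegative. By (5), $A_ky_k\ge A_{t_j}y_{t_j}$ on $I_j$ for $k\ge t_j$. For $j=0$, this shows that $W_0$ is inactive from time $T$ on.
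- For $j\ge1$ and $k\ge t_j$, we have $x_k=0$ on $I_{j-1}$, so $A_ky_k$ is constant there. The previous item and assertion 2 of Lemma 4 give $A_k\langle\mathbf e_{j-1}-\theta_j\mathbf e_j,y_k\rangle\le A_{t_j}b_j\le A_kb_j$. So $W_j$ is inactive.

The instance is admissible, because $\|x_0\|$ and all $\|x_k\|_\infty$ are at most $2u_0\le D$. By (17) and (19),
$$f(\bar x_{K+1})-f^*\ge\frac{n_J\,\mu u}8\ge\frac{c\min\{d,e^{cT}\}}{\omega^2Q}. \tag{20}$$
Since $m_k\ge1$, condition (18) always holds with $Q=A_K$. Taking $T=\lfloor K/4\rfloor$ proves the theorem. ∎

### Proof of Theorem 2

**Lower bounds.** Use the same construction with $T=\lceil C\log d\rceil$, where $C$ is large enough for the construction to apply and for $e^{cT}\ge d$ to hold. It remains to find a smaller $Q$ satisfying (18). All quantities below refer to $I_J$, where Lemma 4 gives $m_{t_J-1}\ge1+c$.

*A2Grad-uni.* Here $h_k$ is nondecreasing, so $m_k\ge ca_k/T$ for $k\ge t_J$. We can take $Q=CTK$.

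*A2Grad-exp.* Here $h_k/\sqrt{a_k}$ is nondecreasing, so $m_k\ge c(a_k/T)^{3/2}$ for $k\ge t_J$. We can take $Q=CT^{3/2}\sqrt K$.

*A2Grad-inc.* The gradients before $t_J$ are nonpositive, and they move $x$ from $0$ to $u$. Hence $\sum_{l<t_J}|g_l|\ge u/(2T)$. All later gradients are at most $\mu$. So at every step with $g_k=\mu$,
$$a_k\hat\delta_k=\sum_{l\le k}(g_k-g_l)\ge\frac u{2T}.$$
Take $Q=CTK^{3/2}$, and suppose inductively that $x_l\ge3u/4$ for $t_J\le l\le k$. As in (19), $g_l=\mu$ for $4T\le l\le k$. Thus, for $t_J\le l\le k$,
$$m_l\ge1+\frac{\beta u}{2T}\sqrt{(l-4T+1)_+}\ge\frac{c\sqrt{a_l}}T,$$
with $c$ independent of $Q$. For large $C$ this gives $\sum_{l=t_J}^ka_l/m_l\le Q$, and therefore $x_{k+1}\ge3u/4$. This closes the induction and proves (18).

Substituting the three values of $Q$ into (20) gives the three lower bounds.

**Upper bounds.** We use the usual one-step estimate for accelerated methods [5, 8, 11], keeping its negative terms. Write $z_k=x_k-x^*$ and $\Delta_k=f(\bar x_k)-f^*$.

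**Lemma 5.** *Let $f$ be convex and $\ell$-smooth with $\ell\le1/2$, and let (5) hold with nondecreasing masses $m_k\ge1$. Put $R_k=\sum_i\frac{m_{k,i}-2\ell}{2m_{k,i}^2}w_{k,i}^2\ge0$. Then*
$$A_k\Delta_{k+1}-A_{k-1}\Delta_k\le\sum_i\frac{m_{k,i}}2(z_{k,i}^2-z_{k+1,i}^2)-R_k-a_k\|g_k\|^2. \tag{21}$$
*If moreover $\|z_l\|_\infty\le D$ for $l\le k$, then*
$$A_k\Delta_{k+1}+\tfrac12\|z_{k+1}\|^2+\sum_{l\le k}R_l\le\tfrac12\|z_0\|^2+\tfrac12D^2\sum_i(m_{k,i}-1). \tag{22}$$

*Proof.* We have $\bar x_{k+1}-y_k=-\alpha_kw_k/m_k$ and $A_k\alpha_k^2\le2$. Smoothness and convexity therefore give
$$A_kf(\bar x_{k+1})\le A_{k-1}f(\bar x_k)+a_k\big[f(y_k)+\langle g_k,x^*-y_k\rangle\big]+\langle w_k,z_{k+1}\rangle+\ell\|w_k/m_k\|^2.$$
By the standard inequality for smooth convex functions [14, Theorem 2.1.5], the bracket is at most $f^*-\|g_k\|^2/(2\ell)\le f^*-\|g_k\|^2$. In each coordinate, $w_kz_{k+1}=\frac{m_k}2(z_k^2-z_{k+1}^2)-\frac{w_k^2}{2m_k}$. This proves (21), and summation by parts gives (22). ∎

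On an admissible run, (5) and (6) imply
$$\|g_k\|\le C\sqrt d,\qquad\|g_k-g_{k-1}\|\le C\sqrt d/a_k,\qquad\|w_k-w_{k-1}\|\le C\sqrt d, \tag{23}$$
where $g_{-1}=w_{-1}=0$.

*A2Grad-uni.* Divide (21) by $a_k$ and sum. We have $m_k/a_k=1/a_k+\beta h_k$, where the first part decreases and the second does not decrease. Also $h_{K,i}\le\|g_{0:K,i}\|$ by Welford's identity. Hence
$$\frac{K+2}2\Delta_{K+1}\le\frac{D^2}2+\sum_i\Big(\frac{\beta D^2}2\|g_{0:K,i}\|-\|g_{0:K,i}\|^2\Big)\le\frac{D^2}2+\frac{d\beta^2D^4}{16}.$$

*A2Grad-exp.* Let $G_{k,i}=\max_{l\le k}|g_{l,i}|$. Then $m_k-1\le2\beta a_k^{3/2}G_k$, so (22) gives
$$\Delta_{k+1}\le C(1+\|G_k\|_1)/\sqrt{a_k}. \tag{24}$$
By (23), $\|G_k\|_1\le\sum_{l\le k}\|g_l-g_{l-1}\|_1\le Cd\log(k+2)$. Inserting this into (24), we get for $k\ge1$
$$\|g_k\|\le\|\nabla f(\bar x_k)\|+\tfrac12\|y_k-\bar x_k\|\le\sqrt{\Delta_k}+C\sqrt d/a_k\le C\sqrt d\,a_k^{-1/5}.$$
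Consequently,
$$\|G_K\|^2\le\sum_{k\le K}\|g_k-g_{k-1}\|\,\|g_k+g_{k-1}\|\le Cd\sum_ka_k^{-6/5}\le Cd.$$
Thus $\|G_K\|_1\le Cd$, and (24) gives the claim.

*A2Grad-inc.* Let $S_j=\sum_{l\le j}g_l$, so that $a_j\hat\delta_j=w_j-S_j$. Fix $k\le K$ and one coordinate, and put
$$H_j=\|w_{0:j}\|,\qquad Z=1+\|S_{0:k}\|+\|(w_j-w_{j-1})_{j\le k}\|,$$
with $H_{-1}=0$. For $j\le k$,
$$|m_j-\beta H_j|\le(1+\beta)Z,\qquad w_j^2=\sum_{l\le j}(w_l-w_{l-1})(w_l+w_{l-1})\le2ZH_j.$$
Choose $\zeta\in(\beta^2D^2/2,1)$. If $H_j\ge C_1Z$ for a large enough constant $C_1$, then $m_j/(\beta H_j)$, $(m_j-1)/m_j$ and $H_{j-1}/H_j$ are all so close to 1 that
$$\frac{m_j-1}{2m_j^2}w_j^2=\frac{(m_j-1)(H_j+H_{j-1})}{2m_j^2}(H_j-H_{j-1})\ge\frac\zeta\beta(H_j-H_{j-1}).$$
So this coordinate contributes at least $(\zeta/\beta)(H_k-C_1Z)$ to $\sum_{l\le k}R_l$. It contributes at most $\frac12\beta D^2H_k+CZ$ to the right side of (22). Since $\zeta/\beta>\beta D^2/2$, summing over coordinates gives $\sum_iH_{k,i}\le C\sum_iZ_i$.

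Define $\Sigma_k=d+\sum_i\max_{j\le k}|S_{j,i}|$. By (23) and the Cauchy–Schwarz inequality,
$$\|m_k\|_1\le C\sum_iZ_i\le C\sqrt{a_k}\,\Sigma_k. \tag{25}$$

It remains to show that $\Sigma_K\le Cd$. In each coordinate, $S_j=\sum_{l\le j}\pi_l(z_l-z_{l+1})$ with $\pi_l=m_l/a_l$. Put $\pi_{-1}=0$. Summation by parts gives, for $j\le k$,
$$|S_j|\le2D\sum_{l\le k}(\pi_l-\pi_{l-1})_+\le2D\Big(m_0+\sum_{l=1}^k\frac{m_l-m_{l-1}}{a_l}\Big)=2D\Big(\frac{m_k}{a_k}+\sum_{l<k}\frac{m_l}{a_la_{l+1}}\Big).$$
Together with (25), this yields
$$\Sigma_k\le d+C_2\Big(a_k^{-1/2}\Sigma_k+\sum_{l<k}a_l^{-3/2}\Sigma_l\Big).$$
Choose a constant $k_0$ with $C_2\big(a_{k_0}^{-1/2}+\sum_{l\ge k_0}a_l^{-3/2}\big)\le1/2$. For $k\le k_0$, (23) gives $\Sigma_k\le Cd$. For $k>k_0$, monotonicity of $\Sigma_k$ gives $\Sigma_k\le Cd+\Sigma_k/2$. Hence $\Sigma_K\le Cd$. Now (22) and (25) give $\Delta_{K+1}\le CdK^{-3/2}$. ∎

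### Proof of Theorem 3

The masses are now $m_k=(1+\beta^2\sum_{l\le k}a_l^2\hat\delta_l^2)^{1/2}$, with $m_{-1}=1$. For both estimators, $|a_k\hat\delta_k|\le|w_k|+2|w_{k-1}|$. Hence, in each coordinate,
$$m_k-m_{k-1}\le\frac{\beta^2a_k^2\hat\delta_k^2}{m_k}\le\beta^2\Big(\frac{3w_k^2}{m_k}+\frac{6w_{k-1}^2}{m_{k-1}}\Big),\qquad\text{so}\qquad m_k-1\le9\beta^2\sum_{l\le k}\frac{w_l^2}{m_l}.$$
With $\ell=1/4$, we have $R_l\ge\frac14\sum_iw_{l,i}^2/m_{l,i}$. Suppose that $\|z_l\|\le D$ for all $l\le k$. Since $\frac92\beta^2D^2\le\frac14$, (22) reduces to
$$A_k\Delta_{k+1}+\tfrac12\|z_{k+1}\|^2\le\tfrac12\|z_0\|^2.$$
This gives $\|z_{k+1}\|\le D$, which continues the induction, and it gives the stated bound. ∎

### Sharpness of Theorem 1

For any scheme, $\alpha_k/\gamma_k\le1/L$ implies $\|\bar x_{k+1}-x^*\|\le2\|y_k-x^*\|$. Also $y_{k+1}=\bar x_{k+1}+\frac k{k+3}(\bar x_{k+1}-\bar x_k)$. By induction, $\|\bar x_{K+1}-x^*\|\le2\cdot6^KD$, and so $\mathcal E(K,d)\le Le^{CK}$ for $K\ge1$.

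Now let $q=2$, $\hat\delta_k=g_k$ and $\beta^2D^2<\zeta<1$. In each coordinate $m_j=1+\beta H_j$, where $H_j=\|w_{0:j}\|$, and $w_j^2\ge H_j(H_j-H_{j-1})$. Once $H_j$ exceeds a suitable constant,
$$\frac{m_j-1}{2m_j^2}w_j^2\ge\frac\zeta{2\beta}(H_j-H_{j-1}).$$
So each coordinate contributes at least $\frac\zeta{2\beta}H_K-C\ge\frac12D^2(m_K-1)-C$ to $\sum_lR_l$. Then (22) gives $A_K\Delta_{K+1}\le Cd$, that is, $\mathcal E(K,d)\le CLd/K^2$. ∎
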